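# A Short Convergence Proof for Average Reward Learning with Constant Shifting Values

Claude

*Autonomous unpublished manuscript*

## Abstract

CSV-learning is an average reward reinforcement learning method that subtracts a constant shifting value (CSV) from every reward. Its main convergence theorem, due to Yang et al. (2016), concerns the mean differential equation of the update. It states that the Q-table approaches the optimal one up to a common offset, and that the greedy policy becomes optimal in finite time. This paper gives a short self-contained proof. The error obeys a fixed linear equation with a nonnegative input. Since the largest entry of the error cannot rise, that input is integrable, and dominated convergence finishes the argument. We also restore the noise term that the original analysis discards, and show by examples that the theorem does not transfer to greedy updates along a single trajectory.

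## Introduction

Average reward reinforcement learning addresses tasks that never terminate. Without discounting, the Bellman operator is not a contraction in any norm, and convergence proofs become harder. CSV-learning (Yang et al. 2016) adds a further difficulty: it replaces the optimal average reward $\rho^*$ by a fixed estimate $\hat\rho$, so its Q-values may grow without bound.

Theorem 2 of Yang et al. says that this growth is harmless when $\max_{\pi\ne\pi^*}\rho^\pi<\hat\rho\le\rho^*$. They pass to an ordinary differential equation (ODE) and compare it with the ODE for $\hat\rho=\rho^*$, using Gronwall's inequality and an auxiliary scalar equation. The hard step, convergence of the second ODE, is quoted from Abounadi, Bertsekas, and Borkar (2001). That work in turn relies on a theorem about nonexpansive maps (Borkar and Soumyanath 1997).

We prove the whole theorem, including the hard step and the optimality equation. Besides standard analysis, the proof uses only the convergence theorem for finite Markov chains. It consists of Lemmas 1 and 2 and Theorem 1. The later results are not needed for it; they show how far the conclusion extends to sampled updates.

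## Preliminaries and Related Work

This section fixes notation, recalls CSV-learning, and compares the available proofs.

Consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$, rewards $r(s,a)$, and transition probabilities $P(s,a,s')$. A policy is a map $\pi:S\to A$, and $\rho^\pi$ is its average reward. An optimal policy is denoted by $\pi^*$, and $\rho^*=\rho^{\pi^*}$.

A *table* is a vector $Q\in\mathbb R^{S\times A}$. Its largest entry is $\max Q$, and $\mathbf 1$ is the table of ones. For a table $Q$ and a vector $v\in\mathbb R^S$, write

$$Q_\pi(s)=Q(s,\pi(s)),\qquad V_Q(s)=\max_aQ(s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s,a,s')v(s').$$

The *greedy policy* of $Q$ picks a maximizing action in each state, with ties broken in a fixed order. The Bellman operator $TQ=r+PV_Q$ is monotone and Lipschitz, and $T(Q+c\mathbf 1)=TQ+c\mathbf 1$ for every real $c$.

On a sampled transition $(s,a,s')$, CSV-learning performs the update

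$$Q(s,a)\leftarrow Q(s,a)+\alpha\big(r(s,a)-\hat\rho+V_Q(s')-Q(s,a)\big).\tag{1}$$

Yang et al. formulate its convergence through the ODEs

$$\dot x=Tx-\hat\rho\mathbf 1-x,\qquad \dot y=Ty-\rho^*\mathbf 1-y,\qquad x(0)=y(0).\tag{2}$$

These are their Eqs. 7 and 6. Both have unique global solutions because $T$ is Lipschitz.

**Value iteration.** Convergence up to a linear drift is classical (Hordijk, Schweitzer, and Tijms 1975; Schweitzer and Federgruen 1977). For a unique optimal policy, Mustafin, Olshevsky, and Paschalidis (2024) and Mustafin, Sheng, and Baumann (2025) obtain geometric rates. They interpolate between the greedy and optimal transition matrices and bound products of the interpolants from below.

**Continuous time.** The work closest to ours is that of Arapostathis and Borkar (2012). They prove convergence of a state-value flow in two ways, through monotone dynamical systems and through reverse martingales. Comparing the error with its evolution under one optimal policy is an idea found there and in the value iteration papers. Our simplification is to keep the slack in this comparison as an explicit term and integrate it.

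**Sampled iterations.** Chen et al. (2026) make the Bellman operator of a lazy MDP contract in a seminorm defined over all nonstationary Markov policies. Kar et al. (2026) combine an error bound with a blockwise analysis of nonexpansive iterations.

Table 1 lists these routes. Several cover wider classes of MDPs or give rates, which the theorem considered here does not require.

*Table 1: Routes to convergence.*

| Work | Step that yields convergence |
|---|---|
| Yang et al.; Abounadi et al. | cited theorem on nonexpansive flows |
| Arapostathis and Borkar | cited theorem on monotone semiflows or reverse martingales |
| Mustafin et al. | minorization of time-varying matrix products |
| Chen et al. | hitting-time bounds and an extremal seminorm |
| Kar et al. | error bound and blockwise residual estimates |
| This paper | one linear ODE with an integrable input |

## Our Methods

In this section we split the Bellman operator into a fixed affine part and a nonnegative remainder.

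### The chain of the optimal policy

We work under the hypotheses of the original theorem.

**Assumption 1.** *Every policy induces an irreducible and aperiodic Markov chain.*

**Assumption 2.** $\max_{\pi\ne\pi^*}\rho^\pi<\hat\rho\le\rho^*$.

A finite irreducible aperiodic chain has a stationary distribution with positive entries, and its $k$-step distributions converge to it geometrically (Levin and Peres 2017). Let the row vector $\nu^\pi$ be this distribution for policy $\pi$. Then

$$\nu^\pi r_\pi=\rho^\pi,\qquad \nu^\pi(Pv)_\pi=\nu^\pi v.\tag{3}$$

Put $\nu=\nu^{\pi^*}$, and for a table $z$ define

$$\Pi z=Pz_{\pi^*},\qquad \mu z=\nu z_{\pi^*}.$$

Thus $\Pi$ is the stochastic matrix of the state-action chain that follows $\pi^*$ after its first action. By Eq. 3 and the convergence theorem just quoted,

$$\mu Pv=\nu v,\qquad \mu\Pi=\mu,\qquad \Pi^kz\to(\mu z)\mathbf 1\ \text{ geometrically}.\tag{4}$$

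The Q-table of $\pi^*$ is the convergent series $Q^*=\sum_{k\ge0}(\Pi^kr-\rho^*\mathbf 1)$. Separating its first term gives

$$Q^*=r-\rho^*\mathbf 1+\Pi Q^*.\tag{5}$$

The next lemma is the usual policy improvement calculation (see Puterman 1994).

**Lemma 1.** *If $a\ne\pi^*(s)$, then $Q^*(s,a)<Q^*(s,\pi^*(s))$. Consequently, $TQ^*=r+\Pi Q^*=Q^*+\rho^*\mathbf 1$.*

*Proof.* Let $\pi$ choose $a$ at $s$ and agree with $\pi^*$ elsewhere. Evaluate Eq. 5 at the actions of $\pi$ and average with $\nu^\pi$. By Eq. 3,

$$\nu^\pi\big(Q^*_\pi-Q^*_{\pi^*}\big)=\rho^\pi-\rho^*<0.$$

The left side equals $\nu^\pi(s)\big(Q^*(s,a)-Q^*(s,\pi^*(s))\big)$, which proves the inequality. Hence $V_{Q^*}=Q^*_{\pi^*}$, and Eq. 5 gives the rest. □

### The greedy surplus

**Definition 1** (Greedy surplus)**.** *The greedy surplus of a table $Q$ is the nonnegative vector $h_Q=V_Q-Q_{\pi^*}$.*

**Lemma 2.** *For every table $Q=Q^*+z$,*

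$$TQ-TQ^*=\Pi z+Ph_Q\le(\max z)\mathbf 1.$$

*Proof.* For the equality, subtract $TQ^*=r+\Pi Q^*$ from $TQ=r+\Pi Q+Ph_Q$. For the inequality, apply $T$ to $Q\le Q^*+(\max z)\mathbf 1$. □

## Convergence Analysis

We first prove the main theorem and then extend it to the noisy recursion.

### The main theorem

**Definition 2** (Critical Q-table, after Yang et al.)**.** *Let $t_0$ be the infimum of the times after which the greedy policy never changes. If $t_0<\infty$, the table at time $t_0$ is the critical Q-table $\hat Q^*$, and it is said to be achieved.*

**Theorem 1** (Theorem 2 of Yang et al.)**.** *Under Assumptions 1 and 2, let $\delta=\rho^*-\hat\rho$. For every initial table, $x(t)=y(t)+\delta t\mathbf 1$, and there is a constant $c$ such that*

$$x(t)-Q^*-m(t)\mathbf 1\to0\quad\text{as }t\to\infty,\qquad\text{where } m(t)=c+\delta t.$$

*The greedy policy of $x(t)$ is $\pi^*$ for all sufficiently large $t$. In particular, the critical Q-table is achieved.*

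*Proof.* The function $y(t)+\delta t\mathbf 1$ solves the first ODE in Eq. 2, so it equals $x(t)$. Put $z(t)=y(t)-Q^*$ and $h(t)=h_{y(t)}$. Lemmas 1 and 2 give

$$\dot z=(\Pi-I)z+Ph\le(\max z)\mathbf 1-z.\tag{6}$$

By the inequality, every largest entry of $z$ has nonpositive derivative, so $\max z(t)$ is nonincreasing. Applying $\mu$ to the equality gives $\mu\dot z=\nu h$. Hence, for all $t$,

$$\int_0^t\nu h(u)\,du=\mu z(t)-\mu z(0)\le\max z(0)-\mu z(0).$$

Since $h\ge0$ and all entries of $\nu$ are positive, $h$ is integrable on $[0,\infty)$.

Let $E_t=\exp(t(\Pi-I))=e^{-t}\sum_k t^k\Pi^k/k!$. These matrices are stochastic, and $E_tw\to(\mu w)\mathbf 1$ for every table $w$ by Eq. 4. Solving the linear equation in Eq. 6 and using dominated convergence, with dominating function $\max h(u)$, we obtain

$$z(t)=E_tz(0)+\int_0^tE_{t-u}Ph(u)\,du\ \longrightarrow\ c\mathbf 1,\qquad c=\mu z(0)+\int_0^\infty\nu h(u)\,du.$$

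This is the claimed limit. A common offset does not affect comparisons between actions, so the finitely many strict inequalities of Lemma 1 hold for $x(t)$ once $t$ is large. □

Assumption 2 entered only through the uniqueness of $\pi^*$. Given uniqueness, the theorem holds for every real $\hat\rho$. The formula for $m(t)$ also corrects a remark at the end of the original proof: the offset tends to a constant only if $\hat\rho=\rho^*$.

### Restoring the noise

Yang et al. obtain their ODE by dropping the noise from a vector recursion, their Eq. 5. With step sizes $\alpha_n$, that recursion is

$$Q_{n+1}=Q_n+\alpha_n\big(TQ_n-\hat\rho\mathbf 1-Q_n+M_{n+1}\big).\tag{7}$$

It applies Eq. 1 to all entries at once, using fresh samples. Write $\operatorname{sp}z=\max z-\min z$. The entries of $M_{n+1}$ have conditional mean zero and absolute value at most $\operatorname{sp}Q_n$.

To handle the noise, we turn the preceding argument into a one-step inequality. Start from the standard Lyapunov seminorm of the linear part, $N(z)=\sum_{k\ge0}\operatorname{sp}(\Pi^kz)$. It is finite by Eq. 4 and vanishes on constant tables, so $\operatorname{sp}\le N\le K\operatorname{sp}$ for some $K\ge1$. Set

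$$C=\frac{K}{\min_s\nu(s)},\qquad \gamma=\frac1{2C},\qquad L(z)=N(z)+C(\max z-\mu z).$$

The function $L$ is subadditive, positively homogeneous, and unchanged by adding multiples of $\mathbf 1$. It satisfies $\gamma L\le\operatorname{sp}\le L$.

**Lemma 3.** *For every table $Q$, $\;L(TQ-TQ^*)\le(1-\gamma)L(Q-Q^*)$.*

*Proof.* Put $z=Q-Q^*$, $z'=TQ-TQ^*$ and $h=h_Q$. Since $h\ge0$, we have $N(Ph)\le K\max h\le C\nu h$. Lemma 2 and Eq. 4 therefore give

$$N(z')\le N(z)-\operatorname{sp}z+C\nu h,\qquad \max z'-\mu z'\le\max z-\mu z-\nu h.$$

Adding $C$ times the second inequality to the first yields $L(z')\le L(z)-\operatorname{sp}z\le(1-\gamma)L(z)$. □

Without noise and with a constant step $\alpha\in(0,1]$, Lemma 3 and the convexity of $L$ give $L(Q_n-Q^*)\le(1-\gamma\alpha)^nL(Q_0-Q^*)$.

With noise, we use the averaging and rescaling devices of Tsitsiklis (1994) and two textbook facts (Durrett 2019). First, an $L^2$-bounded martingale converges almost surely. Second, by Kronecker's lemma, if $\sum u_n$ converges and $0<b_n\uparrow\infty$, then $b_n^{-1}\sum_{k\le n}b_ku_k\to0$.

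**Theorem 2.** *Under Assumptions 1 and 2, let the deterministic steps $\alpha_n\in(0,1)$ in Eq. 7 satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Then, almost surely, $\operatorname{sp}(Q_n-Q^*)\to0$ and the greedy policy is eventually $\pi^*$.*

*Proof.* Define

$$R_n=1+\max_{k\le n}\operatorname{sp}Q_k,\qquad W_0=0,\qquad W_{n+1}=(1-\alpha_n)W_n+\alpha_nM_{n+1}.$$

The partial sums of $u_n=\alpha_nM_{n+1}/R_n$ form an $L^2$-bounded martingale. Fix a sample path on which they converge. Kronecker's lemma with $b_n=R_n/\prod_{k\le n}(1-\alpha_k)$ gives

$$W_{n+1}/R_n=b_n^{-1}\sum_{k\le n}b_ku_k\to0.$$

As $R_n$ is nondecreasing, $L(W_n)=o(R_n)$.

Let $D_n=Q_n-Q^*-W_n$. Then $D_{n+1}=(1-\alpha_n)D_n+\alpha_n(TQ_n-TQ^*+\delta\mathbf 1)$, so Lemma 3 implies

$$\frac{L(D_{n+1})}{R_{n+1}}\le(1-\gamma\alpha_n)\frac{L(D_n)}{R_n}+\alpha_n\frac{L(W_n)}{R_n}.$$

Since $\sum\alpha_n=\infty$, it follows that $L(D_n)=o(R_n)$. Thus

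$$\operatorname{sp}(Q_n-Q^*)\le L(D_n)+L(W_n)=o(R_n).$$

In particular, $\operatorname{sp}Q_n\le\operatorname{sp}Q^*+R_n/2$ from some index $n_0$ onward. For such $n$ we get $R_n\le\max\{R_{n_0},\,1+\operatorname{sp}Q^*+R_n/2\}$, so $R_n$ is bounded. Hence $\operatorname{sp}(Q_n-Q^*)\to0$, and Lemma 1 identifies the eventual greedy policy. □

## Examples

Algorithm 1 of Yang et al. follows a single trajectory $s_0,s_1,\dots$ and applies Eq. 1 only to the greedy action in the current state. One might hope to read their theorem as a statement about these iterates. The following examples satisfy Assumptions 1 and 2 and show that this reading is false. We abbreviate $V_{Q_n}$ to $V_n$.

### The table need not converge

Take one state and two actions with rewards $1$ and $0$. Let $\hat\rho=1/2$ and $Q_0=(1,0)$. Greedy updates give $Q_n=(1+n\alpha/2,\,0)$, whereas $Q^*=(0,-1)$. Hence $\operatorname{sp}(Q_n-Q^*)\to\infty$. The same happens for any positive steps with an infinite sum.

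### The policy need not stabilize

Take two states and two actions. Under either action, state 1 moves to each state with probability $1/2$, and state 2 moves to state 1. The better action pays $1$ in state 1 and $-2$ in state 2. The other action pays one unit less. Then $\nu=(2/3,1/3)$ and $\rho^*=0$, and the next best policy earns $-1/3$. Fix $\alpha\in(0,1]$ and $-\alpha/3<\hat\rho\le0$.

Suppose the greedy policy is constant from some time on. The unused entries are then frozen, so $V_n$ is bounded below. So is

$$\Phi_n=\frac{V_n(1)+V_n(2)}{\alpha}-V_n(s_n),$$

because its coefficients lie in $[0,1/\alpha]$. If $r_n$ is the reward at step $n$, Eq. 1 gives, from that time on,

$$\Phi_{n+1}-\Phi_n=\begin{cases}r_n-\hat\rho,&s_{n+1}\ne s_n,\\(1-\alpha)(r_n-\hat\rho),&s_{n+1}=s_n.\end{cases}$$

Almost surely, each of the transitions $1\to1$, $1\to2$ and $2\to1$ has limiting frequency $1/3$. Therefore

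$$\limsup_n\frac{\Phi_n}{n}\le\frac{(2-\alpha)(1-\hat\rho)-2-\hat\rho}{3}=-\frac{\alpha+(3-\alpha)\hat\rho}{3}<0,$$

which contradicts the lower bound. So, from every initial table, there is almost surely no critical Q-table.

This MDP also shows that Theorem 2 fails for a constant step. If $\operatorname{sp}(Q_n-Q^*)\to0$, Eq. 7 would force $\operatorname{sp}M_{n+1}\to0$. But $M_{n+1}(2,a)=0$, while $|M_{n+1}(1,a)|=|V_n(1)-V_n(2)|/2$ would tend to $1$.

### The terminating condition remains sound

Algorithm 1 stops at time $n$ if its greedy policy $\pi$ satisfies

$$r(s,\pi(s))+V_n(s')-V_n(s)\ge\hat\rho\quad\text{whenever }P(s,\pi(s),s')>0.\tag{8}$$

In the two-state example this never occurs, since adding the conditions for $1\to2$ and $2\to1$ would give $-1\ge2\hat\rho$.

When Eq. 8 does hold, $\pi$ is optimal and stable, in agreement with Theorem 1 of Yang et al. Averaging Eq. 8 over the stationary transitions of $\pi$ gives $\rho^\pi\ge\hat\rho$, so $\pi=\pi^*$. If the updates continue, then by induction each one averages two numbers that are at least $V_n(s)$. The entries chosen by $\pi$ thus never fall below their values at time $n$, the other entries stay fixed, and $\pi$ remains greedy.

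## Conclusion

The convergence theorem for CSV-learning follows from one estimate: the accumulated greedy surplus, averaged under $\nu$, is at most $\max z(0)-\mu z(0)$. What remains is a linear equation for a single Markov chain. A one-step form of the same estimate covers the noisy synchronous recursion with diminishing steps. For greedy updates along one trajectory the conclusion can fail, although the terminating condition still certifies optimality whenever it is met.
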